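# Recovering the zero loadings of a factor model by sparse PCA: A sharp window of failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Despois and Doz show that elastic net sparse PCA (SPCA) estimates the factor space consistently. This paper determines when that conclusion can be strengthened to recovery of the exact sign pattern of the loadings, together with consistent loading directions. We consider $r\ge3$ factors loading on disjoint blocks of equal size, loadings of unequal magnitudes with a common dispersion, Gaussian white noise, and $N$ series observed over $T=N^{1+o(1)}$ periods. With uncorrelated factors, suitable penalties always achieve recovery. With correlated factors, every choice of penalties fails asymptotically when $T$ lies between $N/(8\eta\log N)$ and $2\eta N\log N$, where $\eta$ measures the dispersion of the loadings. Both constants are sharp: on either side of this window, a suitably tuned global minimizer succeeds. A longer sample can therefore turn success into failure. A thresholded varimax rotation succeeds throughout.

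**JEL classification:** C38, C55.
**Keywords:** factor model, sparse PCA, elastic net, sign recovery, lower bound.

## 1 Introduction

A factor is interpreted by looking at the series that load on it. Sparse PCA is attractive for this purpose because it sets estimated loadings exactly to zero, and so lists the series associated with each factor. It is then natural to ask whether these lists are correct.

The theory for large factor models has concentrated on the factor space. Kristensen (2017) proves consistency for a sparse PCA estimator with a rapidly vanishing penalty. Despois and Doz (2022) prove it for the SPCA estimator of Zou, Hastie, and Tibshirani (2006) when the $\ell_1$ penalty is $O(1/\sqrt N)$. In their simulations, SPCA is the most accurate method when the loadings are exactly sparse, whether or not the factors are correlated. Zhang, Yang, and Xue (2023) obtain subspace guarantees for SPCA in sparse spiked covariance models.

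Results on the zero pattern concern other estimators. They include semidefinite relaxations (Amini and Wainwright, 2009) and adaptively weighted penalties (Leng and Wang, 2009; Uematsu and Yamagata, 2023). Cui, Chen, Ouyang, and Xu (2026) obtain oracle inference with correlated factors from a folded concave rotation. The closest results to ours are in regression. Wainwright (2009) shows that the lasso needs about $2k\log(p-k)$ observations to select $k$ out of $p$ independent Gaussian regressors. Jia and Yu (2010) study selection by the elastic net, and Zou (2006) describes the conflict between selection and efficient estimation for the lasso. We borrow Wainwright's primal-dual witness method and his Gaussian conditioning argument.

The goal of this paper is to find how far the consistency theorem for SPCA can be pushed in a version of the block design of Despois and Doz, specified in Assumptions 1–3 below. We require the correct sign pattern and consistent loading directions. With correlated factors, the threshold is

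$$(2T+N)^2=8\eta NT\log N .$$

Above it, explicit penalties succeed. Below it, with probability tending to one, all fixed points of the SPCA algorithm fail, simultaneously for all penalties. No tuning rule can therefore help. The failure region contains every sequence along which $N/T$ has a finite positive limit.

The reason is that the ridge penalty has two tasks. It must be large enough to keep sampling noise from activating the zero loadings. With correlated factors, it must also be close to one specific value, because otherwise disjoint supports are incompatible with the orthogonality constraint in SPCA. Inside the window, this value is too small for the first task. To our knowledge, the second requirement and the resulting non-monotonicity in $T$ are new.

Section 2 sets out the framework, Section 3 states the results, and Section 4 concludes. The Appendix contains the proofs.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the sum of absolute entries. The off-diagonal part of a square matrix is $\operatorname{off}(\cdot)$.

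## 2 Econometric framework

### 2.1 Factor model

The $T\times N$ data matrix is $X=F\Lambda'+e$, with deterministic loadings $\Lambda=(\Lambda_1,\dots,\Lambda_r)$. Let $S=X'X/T$. The series are not rescaled before estimation.

**Assumption 1.** The number $r\ge3$ is fixed and known, $N\to\infty$, and $\log T/\log N\to1$.

**Assumption 2.** The entries of $e$ are i.i.d. $\mathcal N(0,\theta)$, with $\theta>0$, and are independent of $F$. Moreover, $F'F/T=\Sigma_F+O_P(T^{-1/2})$ with $\Sigma_F$ positive definite.

**Assumption 3.** The supports $I_1,\dots,I_r$ of the columns of $\Lambda$ are disjoint and have size $N/r$. The nonzero loadings are bounded away from zero and infinity in absolute value. The directions $u_j=\Lambda_j/|\Lambda_j|$ satisfy $\|u_j\|_1/\sqrt N\to m$ for every $j$, and

$$\eta=1/r-m^2>0 .$$

Thus $r\eta$ is the limiting variance of the absolute loadings in a block, divided by their second moment. The factors are called *correlated* if $\Sigma_F$ is not diagonal.

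### 2.2 Sparse principal component analysis

SPCA solves, over $N\times r$ matrices,

$$\min_{A,B}\ \frac1T|X-XBA'|^2+\kappa_1\|B\|_1+\kappa_2|B|^2\quad\text{s.t. }A'A=I_r. \tag{1}$$

The estimated loadings are positive multiples of the columns $b_j$ of $B$. The usual algorithm alternates between $A$ and $B$. A *fixed point* is a pair in which each matrix is optimal given the other, that is,

$$S(A-B)=\kappa_2B+\tfrac{\kappa_1}{2}Z,\qquad SB=AH,\qquad A'A=I_r, \tag{2}$$

where $Z$ is a subgradient of $\|\cdot\|_1$ at $B$ and $H$ is symmetric positive semidefinite. Every global minimizer is a fixed point.

**Definition.** A matrix $B$ is *$\varepsilon$-exact* if, after reordering its columns and changing their signs,

$$\operatorname{sign}(B)=\operatorname{sign}(\Lambda)\quad\text{and}\quad\max_j\big|\,b_j/|b_j|-u_j\big|\le\varepsilon .$$

Here $\operatorname{sign}(0)=0$. A pair $(A,B)$ is $\varepsilon$-exact if $B$ is.

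## 3 Recovery of the zero loadings

Assumptions 1–3 hold throughout. Define

$$\omega(\kappa_2)=\frac{T}{2\eta N\log N}\Big(1+\frac{N}{rT}+\frac{\kappa_2}{\theta}\Big)^2,\qquad \kappa^*=\theta\,\frac{(r-2)N}{2rT},$$

$$\omega^*=\omega(\kappa^*)=\frac{(2T+N)^2}{8\eta NT\log N}.$$

### 3.1 Correlated factors

**Theorem 1.** *Suppose the factors are correlated.*

*(i) If $\limsup\omega^*<1$, there is an $\varepsilon>0$ such that, with probability tending to one, no fixed point for any $\kappa_1>0$ and $\kappa_2\ge0$ is $\varepsilon$-exact.*

*(ii) If $\liminf\omega^*>1$, fix $s\in(1/2,1)$ and set*

$$\kappa_1=N^{-s},\qquad \kappa_2=\kappa^*-\frac{m\sqrt N\kappa_1}{2}\cdot\frac{2T+N}{2T+N-2N/r}. \tag{3}$$

*With probability tending to one, the global minimizer of (1) is unique up to the order and signs of its columns, and it is $O(N^{1/2-s})$-exact.*

*Proof.* See Appendices A.3 and A.4. □

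The two roots of $\omega^*=1$ are $T\sim N/(8\eta\log N)$ and $T\sim2\eta N\log N$. For example, recovery is possible with $T\sim N/\log^2N$, impossible with $T=N$, and possible again with $T\sim N\log^2N$. The upper edge has the same form as Wainwright's threshold.

### 3.2 The role of the ridge penalty

**Theorem 2.** *There are constants $\varepsilon_0,c_0>0$ with the following property. For each $\delta\in(0,1)$ and $\varepsilon\in(0,\varepsilon_0]$, with probability tending to one, every pair $\kappa_1>0$, $\kappa_2\ge0$ that admits an $\varepsilon$-exact fixed point satisfies:*

*(i) $\omega(\kappa_2)\ge1-\delta$;*

*(ii) $|\kappa_2-\kappa^*|\le c_0\,\varepsilon\,(1+N/T)$, if the factors are correlated.*

*Proof.* See Appendices A.2 and A.3. □

The value $\kappa^*$ has a simple origin. The inner product of columns $j$ and $k$ of $A$ must vanish. The $r-2$ blocks unrelated to these two factors contribute a product of estimation errors, proportional to $(\Sigma_F^{-1})_{jk}$. When the columns of $B$ have disjoint supports, blocks $j$ and $k$ contribute a term of the opposite sign, proportional to $\kappa_2(\Sigma_F^{-1})_{jk}$. The two contributions cancel at $\kappa^*$.

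With uncorrelated factors this restriction disappears, and the bound in Theorem 2(i) is attained.

**Theorem 3.** *Suppose $\Sigma_F$ is diagonal. Let $\kappa_1=N^{-s}$ with $s\in(1/2,1)$. Let $\kappa_2$ be deterministic, with $0\le\kappa_2\le N^{o(1)}$, $\kappa_2+T/N\to\infty$ and $\liminf\omega(\kappa_2)>1$. Then the conclusion of Theorem 1(ii) holds.*

*Proof.* See Appendix A.4. □

The choice $\kappa_2=(1+N/T)\log N$ always qualifies. When $T$ is proportional to $N$, the critical ridge penalty is asymptotic to $\theta\sqrt{2\eta(N/T)\log N}$. A bounded ridge penalty then fails even with uncorrelated factors.

### 3.3 Tuning and comparison with rotations

**Tuning by BIC.** Despois and Doz select the penalties on the grid $\{0,0.1,\dots,1\}^2$ by minimizing

$$\log\frac{|X-XBB'|^2}{NT}+\#\{(i,j):B_{ij}\ne0\}\,\frac{\log NT}{NT}. \tag{4}$$

Consider any set of penalty pairs containing $(0,0)$. Attach a fixed point to each pair with $\kappa_1>0$. For $\kappa_1=0$, use the output of the algorithm started at PCA: the leading eigenvectors of $S$, rescaled if $\kappa_2>0$. Let $\widehat B$ minimize (4) among these candidates.

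**Corollary 1.** *(i) Under the conditions of Theorem 1(i), the probability that $\widehat B$ has the sign pattern of $\Lambda$, up to column order and signs, tends to zero. (ii) On a fixed finite grid, and for any $\Sigma_F$, the criterion selects $\kappa_1=0$ with probability tending to one.*

**Rotations.** The data do contain enough information inside the window.

**Proposition 1.** *Rotate the $r$ leading unit eigenvectors of $S$ to a global maximum of the varimax criterion, and set to zero the entries below $N^{-2/3}$ in absolute value. For any $\Sigma_F$, the result is $o(1)$-exact with probability tending to one.*

*Proofs.* See Appendix A.5. □

## 4 Conclusions

In the block model studied here, consistency of SPCA for the factor space can be strengthened to exact recovery when the factors are uncorrelated. When they are correlated, this is possible only outside a window of sample sizes that includes all proportional panels. Rotation followed by thresholding does not have this limitation.

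The results are asymptotic. Since $\omega^*\ge1/(\eta\log N)$, the window opens slowly when the loadings are nearly homogeneous. The sparse calibration of Despois and Doz has $\eta\approx0.02$ and $N=60$, so our lower bound limits the theorems one can prove about SPCA without contradicting their simulations.

The positive results concern the global minimizer, with penalties that may depend on $\theta$ and $m$. We do not show that the alternating algorithm reaches it. Unequal blocks, dependent errors and the case $r=2$ are not covered.

## A Proofs

### A.1 Preliminary results and notations

Dividing $X$ by $\sqrt\theta$ and both penalties by $\theta$, we take $\theta=1$. Write

$$n=N/r,\quad \nu=1+N/T,\quad\kappa=\kappa_2,\quad\gamma=\kappa_1/2,\quad U=(u_1,\dots,u_r),\quad\Delta=A-B .$$

The symbol $\widetilde O(x)$ means a norm of at most $N^{o(1)}x$, and $c$ is a positive constant that may change. All bounds hold on an event of probability tending to one. We condition on an $F$ with $\|F'F/T-\Sigma_F\|\le T^{-1/2}\log N$.

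When a column $j$ is fixed, $I=I_j$ and $J$ is its complement. These subscripts select rows. We let $u\in\mathbb R^n$ be the nonzero part of $u_j$, and put $z=\operatorname{sign}(u)$ and $v=z-\|u\|_1u$. Then $v\perp u$ and $|v|^2=(\eta+o(1))N$.

Let $C=D_\Lambda(F'F/T)D_\Lambda$, where $D_\Lambda=\operatorname{diag}(|\Lambda_j|)$. Its eigenvalues are of order $N$. Splitting $\mathbb R^T$ into the column space of $F$ and its orthogonal complement gives

$$S=VCV'+W,\qquad V=U+\Xi,\qquad W=EE'/T .$$

Here $E$ is an $N\times(T-r)$ standard Gaussian matrix. The rows of $\Xi$ are i.i.d. $\mathcal N(0,C^{-1}/T)$ and independent of $E$.

**Preliminary properties.**

**(P1)** $\|W\|=O(\nu)$, $|\Xi|=O(T^{-1/2})$, and $\operatorname{tr}W_{II}\sim n$. The nonzero eigenvalues of $W_{II}$ lie within $3\sqrt{n/T}$ of $1+n/T$. They are of exact order $\nu$ if $T/n$ is bounded away from one.

**(P2)** If a symmetric $n\times n$ matrix $\mathcal A$ has a rotation-invariant law and is independent of $(p,\tilde p)$, then

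$$p'\mathcal A\tilde p=p'\tilde p\,\operatorname{tr}\mathcal A/n+\widetilde O(N^{-1/2}\|\mathcal A\|\,|p|\,|\tilde p|).$$

**(P3)** If $\mathcal A$ and $w$ are independent of $\Xi_I$, then

$$\Xi_I'\mathcal A\Xi_I=\operatorname{tr}(\mathcal A)C^{-1}/T+\widetilde O(N^{-3/2}\|\mathcal A\|),\qquad \Xi_I'w=O\Big(|w|\sqrt{\tfrac{\log N}{NT}}\Big).$$

The same holds for other sets of rows.

For (P1), the nonzero singular values of an $a\times b$ standard Gaussian matrix lie in $[|\sqrt a-\sqrt b|-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). The rest follows from Gaussian tails, concentration on the sphere, and the Hanson–Wright inequality (Vershynin, 2018, Chapters 5–6).

The failure probabilities can be made smaller than any fixed power of $N$, so we may take unions over nets of polynomial size. By linearity, (P2) and (P3) are uniform over vectors in an independent subspace of bounded dimension. In particular,

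$$\operatorname{dist}\big(z,\operatorname{span}(u,\Xi_I)\big)^2=(\eta+o(1))N. \tag{A1}$$

**(P4)** Let $P$ be the orthonormal basis of the leading $r$-dimensional eigenspace of $S$ for which $P'U$ is symmetric positive semidefinite. Every entry of $P-U$ is $\widetilde O(1/N)$.

Indeed, $S$ has $r$ eigenvalues of order $N$, and the others are $O(\nu)$. Hence $P=SP(P'SP)^{-1}=VY+\widetilde O(1/N)$ for some $Y$. Both $Y'Y-I_r$ and $Y-U'P$ are $\widetilde O(N^{-1/2})$, so $Y=I_r+\widetilde O(N^{-1/2})$. Finally, the entries of $\Xi$ are $\widetilde O(1/N)$.

**Lemma 1.** *Let $A'A=I_r$ and $SB=AH$ with $H$ symmetric. Suppose that each $b_j$ is nonzero and supported on $I_j$, and that $b_j/|b_j|$ is within a sufficiently small constant of $u_j$. Put $G=S\Delta$, and suppose that its column $j$ equals $\kappa b_j+\gamma z$ on $I_j$. Then $H$ is invertible and, for some $r\times r$ matrix $Y$,*

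$$A=VY+\Gamma,\quad\Gamma=WBH^{-1}=O(\nu/N),\quad Y'Y=I_r+\widetilde O(N^{-1/2}),$$

$$G=VL+W\Delta,\quad L=CV'\Delta .$$

*The matrix $K=B'G$ is symmetric, and*

$$\operatorname{off}(H^{-1}K+KH^{-1})=\operatorname{off}(\Delta'\Delta), \tag{A2}$$

$$\operatorname{off}(Y)=\operatorname{off}(C^{-1}L-\Xi'\Delta-U'\Xi Y-U'\Gamma), \tag{A3}$$

$$\Delta_j'\Delta_k=\Delta_{I_j,j}'A_{I_j,k}+\Delta_{I_k,k}'A_{I_k,j}+\sum_{l\ne j,k}A_{I_l,j}'A_{I_l,k}\quad(j\ne k). \tag{A4}$$

*Put $M=L-\kappa Y$. For fixed $j$, write $\Delta_I,\Gamma_I,\Gamma_J$ for the corresponding parts of column $j$. Then*

$$(W_{II}+\kappa)\Delta_I=p-W_{IJ}V_JY_j+\kappa\Gamma_I-W_{IJ}\Gamma_J, \tag{A5}$$

*where $p=\gamma v+\alpha u-\Xi_IM_j$ and $\alpha=\gamma\|u\|_1-M_{jj}$. Moreover, $|p|\ge(1-o(1))\gamma\sqrt{\eta N}$.*

*Proof.* For $w$ in the column space of $B$, we have $|V'w|\ge|w|/2$ and hence $|Sw|\ge cN|w|$. Thus $H$ is invertible and $BH^{-1}=O(1/N)$. Expanding $A=SBH^{-1}$ and $G=S\Delta$ gives the first assertions.

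Next, $K=H-B'SB$ is symmetric and $A'\Delta=H^{-1}K$. The matrix $B'B=I_r-A'\Delta-\Delta'A+\Delta'\Delta$ is diagonal, which proves (A2). Equation (A3) holds because $U'B$ is diagonal, and (A4) because $\Delta_j=A_j$ outside $I_j$. Equation (A5) rearranges the condition on $G$. The last bound follows from (A1). □

**Lemma 2.** *Let $\zeta\sim\mathcal N(0,I_k)$, $t\ge0$ and $\sigma_t^2=\mathbb E(|\zeta_1|-t)_+^2$. Let $\mathcal L$ be a fixed subspace of dimension at most $d$, where $d\ge1$. If $k\sigma_t^2\ge128(2+t)^2d$, then*

$$\mathbb P\Big(\operatorname{dist}(\zeta,[-t,t]^k+\mathcal L)\le\sigma_t\sqrt k/6\Big)\le e^{-k\sigma_t^2/72}.$$

*Proof.* Put $\phi_i=\operatorname{sign}(\zeta_i)(|\zeta_i|-t)_+$, and let $\phi_{\mathcal L}$ be the projection of $\phi$ on $\mathcal L$. Gaussian integration by parts gives $\mathbb E\phi_i^4\le\mathbb E\zeta_i\phi_i^3=3\sigma_t^2$. By the Chebyshev and Markov inequalities, with probability at least $1/2$,

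$$|\phi|^2\ge k\sigma_t^2/2,\qquad|\phi_{\mathcal L}|^2\le8d\sigma_t^2,\qquad|\zeta|\le2\sqrt k .$$

On this event, every $w\in[-t,t]^k$ satisfies

$$(\phi-\phi_{\mathcal L})'(\zeta-w)\ge|\phi|^2-(2+t)\sigma_t\sqrt{8dk}\ge|\phi|^2/2 .$$

The vector $\phi-\phi_{\mathcal L}$ is orthogonal to $\mathcal L$ and has norm at most $|\phi|$. The distance therefore has a median of at least $\sigma_t\sqrt k/3$. It is 1-Lipschitz in $\zeta$, so Gaussian concentration concludes. □

### A.2 Proof of Theorem 2(i)

Consider an $\varepsilon$-exact fixed point with $\gamma>0$ and $\omega(\kappa)<1-\delta$, so that $\kappa=\widetilde O(1)$. Fix $j$, and set $g=E'\Delta_j/T$, $\widehat W=E_I'E_I/T$ and $w=V_JY_j$. Projecting $w$ orthogonally to the columns of $U_J$ and using (P3) gives $|w|\ge cT^{-1/2}$.

Equation (A5) reads $\kappa\Delta_I=p+\kappa\Gamma_I-E_Ig$. Together with $Tg=E_I'\Delta_I+E_J'(w+\Gamma_J)$, it yields

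$$T(\kappa+\widehat W)g=E_I'p+\kappa(E_J'w+E'\Gamma_j).$$

The vectors $Tg$ and $E_J'w+E'\Gamma_j$ also have the same projection on $\ker E_I$.

**Step 1: removing small eigenvalues.** Let $\delta_0<1/8$ be a constant chosen below. Call the case *critical* if $\kappa<1$ and $|T/n-1|\le\delta_0$. In that case, let $\Pi$ project on the $\lfloor(1-2\delta_0)n\rfloor$ leading eigenvectors of $\widehat W$. The retained eigenvalues are at least $c\delta_0^2$, by the singular value bound applied to that many columns of $E_I$. Otherwise, let $\Pi$ be the identity.

Define $\varphi(x)=\kappa/(\kappa+x)$ for $x>0$ and $\varphi(0)=1$, and set

$$R_1=\Pi(\kappa+\widehat W)^+E_I'/T,\qquad R_2=\Pi\varphi(\widehat W)/T,$$

where $+$ denotes the pseudoinverse. Then

$$\Pi g=g^\circ+R_2E'\Gamma_j,\qquad g^\circ=R_1p+R_2E_J'w .$$

Both matrices satisfy $\|R_i\|=\widetilde O(N^{-1/2}|R_i|)$. There are three cases.

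- In the critical case, the retained eigenvalues are comparable.
- If $|T/n-1|>\delta_0$, the nonzero eigenvalues are comparable, and $\ker E_I$ is trivial or has dimension at least $\delta_0n-r$.
- Otherwise $\kappa\ge1$, $\|\widehat W\|=O(1)$ and $\operatorname{tr}\widehat W\sim n$.

The same cases show that $R_i/|R_i|$ is Lipschitz in $\kappa$, with a constant polynomial in $N$, on each of $(0,1)$ and $[1,N]$. Adding the point $\kappa=0$, we can work on a polynomial net of values of $\kappa$.

**Step 2: the size of $g^\circ$.** Apply (P2) to $R_1'R_1$. Then apply the Hanson–Wright inequality and Gaussian tails to $E_J$, given $E_I$ and $\Xi$. Uniformly over $\kappa$, $p\in\operatorname{span}(v,u,\Xi_I)$ and $w\in\operatorname{span}(V_J)$,

$$|g^\circ|^2=(1+o(1))\big(|p|^2|R_1|^2/n+|w|^2|R_2|^2\big). \tag{A6}$$

Consequently $E_JR_2E'\Gamma_j=\widetilde O(\|R_2\|)=\widetilde O(|g^\circ|)$. Outside the critical case, (P1) gives

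$$|R_1|^2\ge\frac{(1-o(1))\,n}{T\big(1+n/T+\kappa+3\sqrt{n/T}\big)^2}.$$

With the lower bound on $|p|$, this implies

$$\gamma/|g^\circ|\le(1+o(1))\sqrt{2\omega(\kappa)\log N}+O(1)\le t:=\sqrt{(2-\delta)\log N}.$$

In the critical case, the retained eigenvalues carry at least half of the trace. Thus $\gamma/|g^\circ|\le t$ for a constant $t$ that does not depend on $\delta_0$.

**Step 3: the zero loadings.** Condition on $\Xi$, $E_I$ and $E_J'V_J$. On an enlarged probability space, $E_J$ is the sum of an independent standard Gaussian matrix $\widetilde E$ and a matrix with columns in $\operatorname{span}(V_J)$. Rows $J$ of (2) give $\gamma Z_{J,j}=V_JL_j+E_Jg$. Hence

$$\operatorname{dist}\big(\widetilde Eg^\circ/|g^\circ|,\,[-t,t]^{N-n}+\mathcal L\big)=\widetilde O(1),\qquad\mathcal L=\operatorname{span}(V_J)+\widetilde E\ker\Pi. \tag{A7}$$

The image under $\widetilde E$ of a fixed unit vector in the range of $\Pi$ is standard Gaussian and independent of $\mathcal L$. Outside the critical case, $\dim\mathcal L\le r$ and $(N-n)\sigma_t^2\ge N^{\delta/3}$. In the critical case, $\sigma_t$ is constant and $\dim\mathcal L\le3\delta_0n+r+1$. For small enough $\delta_0$, Lemma 2 applies in both cases. It gives a distance of at least $N^c$, except with probability $\exp(-N^c)$.

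By Step 1 and (A6), the possible directions $g^\circ/|g^\circ|$ have an $N^{-2}$-net of polynomial size, determined by the conditioning variables. Since $\|\widetilde E\|\le N$, a union bound contradicts (A7) for all of them simultaneously. □

### A.3 Proofs of Theorem 2(ii) and Theorem 1(i)

Consider an $\varepsilon$-exact fixed point. Constants below do not depend on $\varepsilon$, and $N$ is large enough for the $o(1)$ terms to be below $\varepsilon$. Put $h=(\kappa+\nu)/N$. By Theorem 2(i), $\omega(\kappa)\ge1/2$. Hence $\sqrt{\log N/(NT)}=O(h)$, and either $\kappa\ge1$ or $T/n\notin[1/2,2]$. Since the factors are correlated, some off-diagonal entry of $NC^{-1}$ is bounded away from zero.

**Step 1: the scale of $B$.** Project $\kappa b_j+\gamma z=V_IL_j+(W\Delta_j)_I$ orthogonally to $\operatorname{span}(u,\Xi_I)$. By (A1),

$$\gamma\sqrt N=O\big(\varepsilon\kappa|b_j|+\nu(1+|b_j|)\big).$$

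Now multiply $VL+W\Delta=\kappa B+\gamma Z$ by $U'$ and use $L=CV'(A-B)$. This gives

$$V'A_j=(1+\kappa/N)|b_j|\,\big(D_j+O(\varepsilon)\big)+o(1),\qquad D=\frac{I_r+\kappa C^{-1}}{1+\kappa/N}.$$

The eigenvalues of $D$ are bounded away from zero and infinity, and $V'A$ is orthogonal up to $o(1)$. Therefore $\operatorname{off}(D^2)=O(\varepsilon)$. The matrix square root is Lipschitz on such matrices, so $\operatorname{off}(D)=O(\varepsilon)$. For small $\varepsilon$, this forces $\kappa=O(\varepsilon N)$. It follows that

$$h,\ B-U,\ \Delta,\ Y-I_r=O(\varepsilon),\qquad H=A'SB=C+O(\varepsilon N).$$

**Step 2: the term $\Xi_I'\Delta_I$.** If $\kappa=0$ and $T<n/2$, then $z\in\operatorname{span}(u,\Xi_I,E_I)$, which has probability zero. Thus $Q=(W_{II}+\kappa)^{-1}$ exists. Let $q=\operatorname{tr}Q/n$. By (P1) and Jensen's inequality,

$$\|Q\|=O(q),\qquad\|QW_{IJ}\|=O(1),\qquad\kappa\le1/q=O(1+\kappa).$$

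For $T<n/2$, the first bound holds because half of the eigenvalues of $Q$ equal $1/\kappa$, and the second because $\|QE_I\|=O(\sqrt{T/\nu})$. Over the relevant range of $\kappa$, the matrices $Q/q$ and $QW_{IJ}$ are Lipschitz with polynomial constants. So (P2) and (P3) apply to them uniformly.

Since $V_JY_j=O(\varepsilon)$, (A5) gives $Qp=O(\varepsilon)$. By (P2), $p'Qp\ge q|p|^2/2$. Hence $p$ and $\gamma\sqrt N$ are $O(\varepsilon/q)$.

Also $W\Delta_j=O(\varepsilon/q)$. For $T\ge n/2$, this holds because $\nu$ and $q$ are bounded. For $T<n/2$, use $W\Delta_j=Eg$, $|Eg|=O(|E_Ig|)$ and $E_Ig=p+\kappa\Gamma_I-\kappa\Delta_I$. The identity

$$VM=\gamma Z-(W+\kappa)\Delta+\kappa\Gamma$$

now yields $M_j=O(\varepsilon/q)$, and thus $\gamma v+\alpha u=O(\varepsilon/q)$. Multiplying (A5) by $\Xi_I'Q$ and applying (P3),

$$\Xi_I'\Delta_I=O\Big(\frac\varepsilon T+\varepsilon\sqrt{\frac{\log N}{NT}}+\frac{\nu}{N\sqrt T}\Big)=O(\varepsilon h).$$

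**Step 3: the orthogonality constraint.** We have $L=O(1+\kappa)$. Also $\Xi'\Delta_j=\Xi_I'\Delta_I+\Xi_J'(V_JY_j+\Gamma_J)=O(h)$. By (A3), $\operatorname{off}(Y)=O(h)$, so $A_{I_l,k}=\Xi_{I_l}Y_k+O(h)$ for $l\ne k$. Equation (A4) and (P3) give

$$\Delta_j'\Delta_k=(r-2)\frac nT(C^{-1})_{jk}+O(\varepsilon h)=2\kappa^*(C^{-1})_{jk}+O(\varepsilon h).$$

On the other hand, $K=\kappa B'B+\gamma B'Z=\kappa I_r+O(\varepsilon(1+\kappa))$. So the left side of (A2) is $2\kappa\operatorname{off}(C^{-1})+O(\varepsilon h)$. We obtain $|\kappa-\kappa^*|=O(\varepsilon(\kappa+\nu))$. Since $\kappa^*\le\nu$, this proves Theorem 2(ii) for small $\varepsilon_0$.

Finally, Theorem 2(ii) implies $\omega(\kappa)\le(1+O(\varepsilon))\omega^*$. If $\limsup\omega^*<1$, this contradicts Theorem 2(i) for small $\varepsilon$ and $\delta$. Theorem 1(i) follows. □

### A.4 Proofs of Theorem 1(ii) and Theorem 3

Let $\tau=\gamma\sqrt N$, which is of order $N^{1/2-s}$. Then $\widetilde O(N^{-1/2}+\tau^2)=o(\tau)$. In both theorems, $\kappa\ge0$ for large $N$, $\kappa=\widetilde O(1)$, $\kappa+T/N\to\infty$ and $\liminf\omega(\kappa)>1$. Therefore $W+\kappa\succeq cI_N$. With $Q$ and $q$ as above, $q\sim\|Q\|\sim1/(1+\kappa)$ on every block. Put

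$$\vartheta=1+\frac{n}{T(1+\kappa)}.$$

**Step 1: locating the global minimizers.** Up to a constant, the objective is $\Psi+2\gamma\|B\|_1$, where

$$\Psi(A,B)=\operatorname{tr}P'SP-\operatorname{tr}A'SA+\operatorname{tr}\Delta'(S+\kappa)\Delta-2\kappa\operatorname{tr}A'\Delta .$$

Since $2P'(P-U)=(P-U)'(P-U)$, (P4) gives $\Psi(P,U)=\widetilde O(1/N)$. We have $|\operatorname{tr}A'\Delta|\le\sqrt r|P'\Delta|+|A-PP'A||\Delta|$. The eigenvalue gap of $S$ therefore gives

$$\Psi\ge c\big(N|A-PP'A|^2+N|P'\Delta|^2+|\Delta|^2\big)-\widetilde O(1/N). \tag{A8}$$

Compare a global minimizer with $(P,U)$. First, $\Psi\le O(\tau)$, so $A=UR+\widetilde O(N^{-1/2})$ for an orthogonal $R$. The same comparison then gives

$$c|\Delta|^2+2\gamma\sum_k\|u_k\|_1\Big(\sum_j|R_{kj}|-1\Big)\le O(\tau|\Delta|+\tau^2).$$

For a unit vector $x\in\mathbb R^r$, the excess $\|x\|_1-1$ is at least a constant times the distance from $x$ to the signed coordinate vectors. Thus, after a signed permutation, every global minimizer has $A=U+O(\tau)$.

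**Step 2: a candidate.** Minimize $\Psi+2\gamma\operatorname{tr}(\operatorname{sign}(U)'B)$ subject to $A'A=I_r$, $\operatorname{supp}b_j\subseteq I_j$ and $|B-U|\le1/2$. From now on, $(A,B)$ denotes a solution.

Comparison with $(P,U)$ again gives $A=UR+o(\tau)$ and $\Delta=o(1)$. The matrix $U'B$ is diagonal with entries at least $1/2$. Hence $R-I_r$ and $B-U$ are $O(|\Delta|)+o(\tau)$. Using (A8) once more,

$$N|P'\Delta|^2+|\Delta|^2=O(\tau|\Delta|+\tau^2).$$

So $\Delta$ and $B-U$ are $O(\tau)$, and $G=S\Delta=O(\tau\sqrt N)$. The constraint $|B-U|\le1/2$ is inactive, and the optimality conditions give the hypotheses of Lemma 1.

**Step 3: the off-diagonal part of $L$ is $o(\tau)$.** Set $\chi=1+|L|=O(\tau\sqrt N)$ and $\varrho=\chi N^{-1/2}+\tau^2$. We have $U'\Delta=C^{-1}L-\Xi'\Delta=\widetilde O(\tau N^{-1/2})$, and (A3) gives the same bound for $\operatorname{off}(Y)$. Hence

$$Y-I_r,\ A-U,\ V_JY_j=\widetilde O(N^{-1/2}),\qquad M=\widetilde O(\chi).$$

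Equation (A5) becomes

$$\Delta_I=\gamma Qv+\alpha Qu-Q\Xi_IM_j-QW_{IJ}V_JY_j+\widetilde O(1/N). \tag{A9}$$

By (P2), $u'Qv=\widetilde O(1)$ and $u'Qu\sim q$. Multiplying (A9) by $u'$ gives $\alpha=\widetilde O(\chi N^{-1/2})$, so $\Delta_I=\gamma Qv+\widetilde O(\varrho)$. Also $(WU)_I'Qv=\widetilde O(1)$, by (P2) for column $j$ and by the independence of $E_J$ for the other columns. Therefore

$$(WU)_I'\Delta_I,\ U'W\Delta=\widetilde O(\varrho). \tag{A10}$$

We now evaluate both sides of (A2). Since $B'V=A'V-\Delta'V=I_r+\widetilde O(N^{-1/2})$, (A10) gives

$$K=\kappa I_r+M+\widetilde O(\varrho),\qquad H=A'SA-A'G=C+\widetilde O(\sqrt N).$$

Let $M^\circ=\operatorname{off}(K)$, which is symmetric. The definition of $\alpha$ gives

$$M=\tau mI_r+M^\circ+o(\tau)+\widetilde O(\varrho).$$

From (A9) and (P3),

$$\Xi_I'\Delta_I=-q\frac nTC^{-1}M_j+\gamma\Xi_I'Qv+\widetilde O(\varrho/N). \tag{A11}$$

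Given $E$, the middle term is centered Gaussian, with standard deviations

$$O\big(q\tau/\sqrt{NT}\big)=O\big(\vartheta\tau/(N\sqrt{\omega(\kappa)\log N})\big).$$

It is therefore $o(\vartheta\tau/N)$ with probability tending to one.

In (A4), substitute $A=UY+\Xi Y+\Gamma$. The terms containing $\operatorname{off}(Y)$ are $\widetilde O(\varrho/N)$. So are those containing $\Gamma$, by (A10) and $\Gamma=WUH^{-1}+\widetilde O(\tau/N)$. The remaining terms are given by (A11) and (P3). Since $1+qn/T\sim\vartheta$, (A2) becomes

$$\operatorname{off}\Big(2(\kappa-\kappa^*+\vartheta\tau m)C^{-1}+\vartheta(C^{-1}M^\circ+M^\circ C^{-1})\Big)=\frac{\vartheta\,o(\tau+|M^\circ|)+\widetilde O(\varrho)}{N}.$$

The first term on the left contributes $o(\vartheta\tau/N)$. In Theorem 1(ii), this follows from (3), because $\vartheta\sim(2T+N)/(2T+N-2n)$. In Theorem 3, it follows from $\operatorname{off}(C^{-1})=\widetilde O(N^{-3/2})$.

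Take the inner product with $M^\circ$ and use $C^{-1}\succeq cI_r/N$. We get $|M^\circ|=o(\tau)+\widetilde O(\varrho)$. Since $\chi=\widetilde O(1)+O(|M^\circ|)+\widetilde O(\varrho)$, it follows that $\chi=\widetilde O(1)$ and $M^\circ=o(\tau)$. Consequently, using (A3) and (A11) for the last bound,

$$\operatorname{off}(L)=o(\tau),\qquad\alpha=\widetilde O(N^{-1/2}),\qquad\operatorname{off}(Y)=\widetilde O(1/N).$$

**Step 4: the candidate is a fixed point.** If $\mathcal A$ depends only on $E$ and $\|\mathcal A\|=\widetilde O(1)$, the entries of $\mathcal A\Xi$ are $\widetilde O(1/N)$. By (P2) and the independence of $E_J$, the entries of $Qu$ and $W_{JI}Qu$ are $\widetilde O(N^{-1/2})$, and those of $Qv$ are $\widetilde O(1)$. Hence (A9) and $G=VL+W\Delta$ give, uniformly over entries,

$$b_j=u_j+\widetilde O(\gamma),\qquad G_{J,j}=\gamma W_{JI}Qv+o(\gamma).$$

As $\widetilde O(\gamma)=o(N^{-1/2})$, the signs of $B$ are correct. Given $E_I$, the entries of $W_{JI}Qv$ are centered Gaussian. By (P1) and (P2), their variance is

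$$\frac{v'QW_{II}Qv}{T}\le\frac{(1+o(1))\,\eta N}{T\big(1+n/T+\kappa-3\sqrt{n/T}\big)^2}=\frac{1+o(1)}{2\omega(\kappa)\log N}.$$

Set $Z=(G-\kappa B)/\gamma$. A union bound shows that $|Z_{ij}|\le1-\delta_1$ outside the support of $U$, for some fixed $\delta_1>0$. Thus (2) holds.

**Step 5: uniqueness.** Let $(\widehat A,\widehat B)$ be a global minimizer, ordered and signed as in Step 1. Put

$$D_A=\widehat A-A=O(\tau),\qquad D_B=\widehat B-B,\qquad D=D_A-D_B .$$

Let $\beta$ be the $\ell_1$ norm of $\widehat B$ outside the support of $U$. Expanding the objective around $(A,B)$ with (2) gives

$$0\ge\operatorname{tr}D_AHD_A'-\operatorname{tr}D_A'SD_A+\operatorname{tr}D'SD+\kappa|D_B|^2+2\gamma\delta_1\beta .$$

Write $\widehat A=AR+A_\perp$ with $A'A_\perp=0$. Using $SA=AH+G$, the first two terms equal

$$\operatorname{tr}\big(A'SA(I_r-RR')\big)-\operatorname{tr}(A'G\,D_A'D_A)-2\operatorname{tr}\big(A_\perp'G(R-I_r)\big)-\operatorname{tr}A_\perp'SA_\perp .$$

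Here $I_r-RR'$ is positive semidefinite with trace $|A_\perp|^2$. Also $G=\kappa A+\widetilde O(\tau)$, and the last term is $\widetilde O(|A_\perp|^2)$ because $V-A=\widetilde O(N^{-1/2})$. The expression is thus at least $cN|A_\perp|^2-(\kappa+\widetilde O(\tau))|D_A|^2$.

Next, $|D_B|^2-|D_A|^2=|D|^2-2\operatorname{tr}D_A'D$, and

$$|\operatorname{tr}D_A'D|\le|D_A|\big(|V'D|+\widetilde O(N^{-1/2})|D|\big)+|A_\perp||D| .$$

Since $S+\kappa\succeq c(I_N+NVV')$, these cross terms can be absorbed, leaving

$$0\ge c\big(N|A_\perp|^2+|D|^2\big)+2\gamma\delta_1\beta-\widetilde O(\tau)|D_A|^2. \tag{A12}$$

The diagonal of $R-I_r=A'D_A$ is $O(|D_A|^2)$. Its off-diagonal part is $\operatorname{off}(U'D_B)+O(|D|)+o(|D_A|)$, and $\operatorname{off}(U'D_B)=O(\beta/\sqrt N)$. Therefore $|D_A|=O(|A_\perp|+|D|+\beta/\sqrt N)$. Combined with $|D_A|=O(\gamma\sqrt N)$, this yields

$$|D_A|^2=O(|A_\perp|^2+|D|^2+\gamma\beta).$$

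Since $\widetilde O(\tau)=o(1)$, (A12) forces $A_\perp=0$, $D=0$ and $\beta=0$. Hence $(\widehat A,\widehat B)=(A,B)$, which is $O(\tau)$-exact. □

### A.5 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Let $\Pi$ project on the column space of $\widehat B$. Comparing (4) with its value at PCA gives

$$\big(\operatorname{tr}P'SP-\operatorname{tr}S\Pi\big)+\operatorname{tr}\big((\Pi-\widehat B\widehat B')S(\Pi-\widehat B\widehat B')\big)=O(N\log(NT)/T)=\widetilde O(1).$$

Both terms are nonnegative. The first shows that $\Pi$ has rank $r$ and that $\Pi-PP'=\widetilde O(N^{-1/2})$. Then $\Pi S\Pi\succeq cN\Pi$, so the second gives $\Pi-\widehat B\widehat B'=\widetilde O(N^{-1/2})$. Hence

$$\widehat B=UR+\widetilde O(N^{-1/2})\quad\text{for an orthogonal }R .$$

If $\widehat B$ has the correct sign pattern, it is therefore $o(1)$-exact. Theorem 1(i) excludes this for $\kappa_1>0$. For $\kappa_1=0$, the leading eigenvectors almost surely have no zero entry. This proves (i).

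For (ii), suppose $\gamma>0$ is selected. Choose $k$ with $|R_{k1}|\ge r^{-1/2}$. On $I_k$, the first column of $Z$ agrees with $\operatorname{sign}(R_{k1}u_k)$ in all but $\widetilde O(1)$ entries. By (A1), its distance from $\operatorname{span}(V)$ is at least $c\sqrt N$. But $\kappa$ is bounded, so

$$\gamma Z=VCV'\Delta+W\Delta-\kappa\widehat B$$

gives $\gamma\sqrt N=\widetilde O(1)$. For large $N$, no positive value of a fixed finite grid satisfies this. □

**Proposition 1.** For orthogonal $R$, the columns of $PR$ have unit norm. Varimax therefore maximizes $N\sum_{i,j}(PR)_{ij}^4$. By (P4), uniformly in $R$, this equals

$$\sum_k\mu_k\sum_jR_{kj}^4+\widetilde O(N^{-1/2}),\qquad\mu_k=N\sum_iU_{ik}^4\ge c .$$

Each inner sum is at most one, and all equal one at $R=I_r$. A maximizer thus has $1-\sum_jR_{kj}^4=\widetilde O(N^{-1/2})$ for every $k$, so it is within $\widetilde O(N^{-1/4})$ of a signed permutation. After that permutation, the entries of $PR-U$ are $\widetilde O(N^{-3/4})$. The nonzero entries of $U$ have absolute value at least $cN^{-1/2}$, so thresholding at $N^{-2/3}$ gives the correct sign pattern. □
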